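# Column Norms Determine the Approximability of Integer Programs with Positive Right-hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimising a non-negative linear function over ℕⁿ subject to integer inequalities with positive right-hand sides, where the columns of the matrix come from a prescribed finite set of types. For every such set containing (1, 1, −1) and (1, −1, −1), we determine the best polynomial-time approximation ratio up to an absolute constant factor, assuming **P** ≠ **NP**. A column with entries of both signs contributes its Euclidean norm, and a non-negative column contributes an explicit logarithmic quantity. The main tool converts any integrality gap for such a set of columns into **NP**-hardness. If the positive entries and the negative entries of each column both sum to at most d ≥ 2 in absolute value, then the best ratio is exactly d. It remains linear in d when each column may have only one negative entry, equal to −1.

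## 1 Introduction

This paper concerns the way in which the columns of an integer program control its approximability. The programs have the form

$$\text{Minimise } c^Tx \quad\text{subject to}\quad Ax\ge b,\quad x\in\mathbb N^n. \tag{IP}$$

Here $A$ is an integer $m\times n$ matrix with rows $a_1,\dots,a_m$, the entries of $b$ are positive integers, and $c$ is rational and non-negative. Write $\mathrm{OPT}(I)$ for the optimum of an instance $I$ and $\mathrm{LP}(I)$ for that of its linear relaxation. Multiplying a fractional solution by its common denominator gives an integer solution. Feasibility is therefore easy to test, and we consider only feasible instances. Approximation ratios are always at least 1.

Jonsson and Thapper [10] determined the approximability of (IP) in terms of row sums, under the unique games conjecture. They ended by asking for a bound in terms of column sums, like the logarithmic bound known for non-negative matrices. We answer this question as part of a classification of column restrictions.

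The *type* of a column is the multiset of its non-zero entries, such as $\langle 3,1,-2\rangle$. A *language* $\Gamma$ is a finite set of types, and $\mathrm{IP}(\Gamma)$ consists of the instances whose columns all have types in $\Gamma$. We call $\Gamma$ *branching* if it contains $\langle1,1,-1\rangle$ and $\langle1,-1,-1\rangle$. For a type $h$, define

$$\nu(h)=\begin{cases}\|h\|_2&\text{if $h$ has entries of both signs,}\\[2pt] \max_l\, h_l\log_2(l+1)&\text{if $h$ has entries } h_1\ge h_2\ge\dots>0,\\[2pt] 0&\text{if $h$ has no positive entry.}\end{cases}$$

Let $\nu(\Gamma)$ and $\nu(A)$ be the maximum of $\nu$ over the types of $\Gamma$ and over the columns of $A$.

Our main result (Theorem 1) is that, unless **P** = **NP**, the best approximation ratio for every branching language is $\Theta(\nu(\Gamma))$, with absolute constants. For matrices over $\{0,\pm1\}$ with at most $d\ge3$ non-zero entries per column, it is thus $\Theta(\sqrt d)$. Behind this lies a general statement (Theorem 2): for a branching language, it is **NP**-hard to beat the integrality gap by more than a factor of 3. The factor tends to 1 when suitable larger columns are available.

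For column sums we obtain sharper bounds (Theorem 3). If the positive and the negative part of every column have $\ell_1$-norm at most $d\ge2$, then the best ratio is exactly $d$. If whole columns have $\ell_1$-norm at most $d\ge 3$, then it lies between $d-1$ and $d$. Allowing a single entry $-1$ in each column already changes the dependence on $d$ from logarithmic to linear.

### 1.1 Previous work

For $A\ge0$, Dobson [6] and Fisher and Wolsey [7] showed that greedy algorithms achieve ratio $O(\log d)$, where $d$ is the largest column sum. Trevisan [17] proved a matching lower bound for set cover. Finer bounds in terms of column sparsity and column norms are due to Kolliopoulos and Young [12], Chen, Harris and Srinivasan [4], and Chekuri and Quanrud [3]. All of these algorithms need a non-negative matrix. For arbitrary signs, Jonsson and Thapper [10] scale and round a fractional solution to obtain ratio $k$ when all absolute row sums are at most $k$. We know of no earlier classification by columns for matrices of arbitrary sign.

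Our algorithms also scale a fractional solution, and then round it by known methods. These are the iterated rounding of Beck and Fiala [1] in the one-sided form of Karp et al. [11], the bitwise rounding of Lovász, Spencer and Vesztergombi [14], and the alteration method of [3]. The Euclidean bound uses the recent solution of the Komlós problem by Guo, Fang and Lu [8, 9]. The main contribution here is the set of matching lower bounds.

Raghavendra [16] and Kumar, Manokaran, Tulsiani and Vishnoi [13] convert integrality gaps into hardness under the unique games conjecture, a proof of which has recently been announced [15]. Their theorems concern constraints of bounded arity over finite domains, and do not preserve column types. Charikar, Newman and Nikolov [2] proved tight **NP**-hardness for Spencer's discrepancy problem, in which solutions must be sign vectors. In (IP), the variables are unbounded and every solution can be scaled up. The only hardness result that we use is that of Dinur, Guruswami, Khot and Regev [5] for hypergraph vertex cover.

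## 2 Column languages

This section proves the following classification.

**Theorem 1.** *There is an absolute constant $C$ such that:*

*(a) Every instance of (IP) can be approximated within $C\nu(A)$ in polynomial time.*

*(b) For every branching language $\Gamma$, it is **NP**-hard to approximate $\mathrm{IP}(\Gamma)$ within any $\alpha<\nu(\Gamma)/39$.*

Part (b) needs some hypothesis on $\Gamma$. The language consisting of the single type $\langle M\rangle$ has $\nu=M$, but its rows are independent and can be solved one by one.

We start with part (a), for which we use the following result.

**Fact 1** ([9, Theorem 1.1]). *There are an absolute constant $K$ and a deterministic polynomial-time algorithm which, given a rational matrix $A$ with columns of Euclidean norm at most 1, finds $\sigma\in\{-1,1\}^n$ with $\|A\sigma\|_\infty\le K$.*

The algorithm of [9] is analysed in real arithmetic. Polynomial bit complexity for rational input is due to Li; see [9, Section 1.2]. Fact 1 is used only for Theorem 1(a).

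We round the two kinds of columns separately. The first lemma is the argument of [14], with signs chosen to respect the objective.

**Lemma 1.** *Suppose that the columns of $A$ have Euclidean norm at most $\lambda$. Given a rational $y\ge0$, one can find in polynomial time $z\in\mathbb N^n$ with $c^Tz\le c^Ty$ and $\|A(z-y)\|_\infty\le(K+1)\lambda$.*

*Proof.* Choose $t$ with $2^t\ge n$, and round each coordinate down to a multiple of $2^{-t}$. This changes each row by at most $\lambda$.

For $l=t,t-1,\dots,1$, apply Fact 1 to the columns whose current coordinates are odd multiples of $2^{-l}$, after dividing them by $\lambda$. Negate the resulting sign vector $\sigma$ if necessary, so that $\sum_i c_i\sigma_i\le0$, and add $2^{-l}\sigma_i$ to each of these coordinates. All coordinates are now non-negative multiples of $2^{-l+1}$, the cost has not increased, and each row has changed by at most $2^{-l}K\lambda$. Summing over $l$ gives the bound. □

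The second lemma adapts the use of a median coefficient by Chekuri and Quanrud [3].

**Lemma 2.** *Suppose that $A\ge0$ and $\nu(A)\le\lambda$. Given a rational $y\ge0$, one can find in polynomial time $z\in\mathbb N^n$ with $c^Tz\le21c^Ty$ and $Az\ge Ay-(\lambda/2)\mathbf 1$.*

*Proof.* Put $\beta_j=a_jy$. Rows with $\beta_j<\lambda/2$ can be ignored. For every other row we will ensure that $a_jz\ge\beta_j$.

Choose $\theta_j>0$ such that the columns with $a_{ji}\le\theta_j$ contribute at least $\beta_j/2$ to $a_jy$, and so do those with $a_{ji}\ge\theta_j$. Round the numbers $16y_i$ independently to adjacent integers $z_i$, preserving expectations. The quantity

$$\Phi_j=\exp\Big(\Big(\beta_j-\sum_{i:\,a_{ji}\le\theta_j}a_{ji}z_i\Big)\Big/\theta_j\Big)$$

is at least 1 whenever $a_jz<\beta_j$. For $0\le s\le1$ we have $\mathbb E\exp(-sz_i)\le\exp(-(1-1/\mathrm e)\,s\,\mathbb Ez_i)$. Since $8(1-1/\mathrm e)>5$, it follows that

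$$\mathbb E\Phi_j\le\exp(-4\beta_j/\theta_j)\le\exp(-2\lambda/\theta_j).$$

If row $j$ falls short, we repair it. Among the columns with $a_{ji}\ge\theta_j$, take one minimising $c_i/a_{ji}$, and increase its variable by $\lceil\beta_j/a_{ji}\rceil$. This is at most $3\beta_j/a_{ji}$, because $a_{ji}\le\lambda\le2\beta_j$. By the choice of $\theta_j$, the repair costs at most

$$r_j=6\sum_{i:\,a_{ji}\ge\theta_j}c_iy_i.$$

The final cost is therefore at most $\Psi=c^Tz+\sum_jr_j\Phi_j$, where $z$ is the vector before repairs. The $l$th largest entry of any column is at most $\lambda/\log_2(l+1)$, so

$$\mathbb E\Psi\le16c^Ty+6\sum_ic_iy_i\sum_{j:\,a_{ji}>0}\mathrm e^{-2\lambda/a_{ji}}\le\Big(16+6\sum_{l\ge1}(l+1)^{-2}\Big)c^Ty\le20c^Ty.$$

The conditional expectations of each $\Phi_j$ are explicit products. Fixing the $z_i$ one at a time, with polynomially many bits of precision, gives an outcome with $\Psi\le21c^Ty$. □

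*Proof (Theorem 1(a)).* Variables whose columns have no positive entry can be set to zero. Choose an integer $\lambda$ with $\nu(A)\le\lambda\le2\nu(A)$. Let $x$ be an optimal fractional solution, and put $y=(K+3)\lambda x$. Round the coordinates of $y$ by Lemma 1 for columns with both signs, and by Lemma 2 for the others. The resulting $z$ satisfies

$$a_jz\ge(K+3)\lambda b_j-(K+3/2)\lambda\ge b_j$$

for every $j$, since $b_j\ge1$ and $\lambda\ge1$. Its cost is at most $42(K+3)\nu(A)\,c^Tx$. □

### 2.1 Lower bounds

It is convenient to pass through programs with continuous variables. A *mixed program over $\Gamma$* has the form

$$\text{Minimise } c^Tx+f^Ty\quad\text{subject to}\quad Ax+By\ge b,\quad x\in\mathbb N^n,\quad y\in\mathbb R_{\ge0}^{n'}.$$

Here $A$, $b$ and $c$ are as in $\mathrm{IP}(\Gamma)$, the vector $f$ is rational and non-negative, and $B$ is an arbitrary rational matrix. By rescaling $y$ we may take $B$ to be integral.

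Let $g(\Gamma)$ be the supremum of $\mathrm{OPT}(I)/\mathrm{LP}(I)$ over the mixed programs over $\Gamma$ with $\mathrm{LP}(I)>0$. In particular, $g(\Gamma)$ is at least the integrality gap of $\mathrm{IP}(\Gamma)$. We write $\mathrm{OPT}_\eta(I)$ for the optimum after $b$ is replaced by $b+\eta\mathbf 1$.

**Theorem 2.** *Let $\Gamma$ be a language and $g=g(\Gamma)$.*

*(a) Mixed programs over $\Gamma$ are **NP**-hard to approximate within any $\alpha<g$.*

*(b) If $\Gamma$ is branching, then $\mathrm{IP}(\Gamma)$ is **NP**-hard to approximate within any $\alpha<g/3$.*

*(c) If $\Gamma$ is branching and contains $\langle\Delta,-1\rangle$ and $\langle1,-\Delta\rangle$ for some $\Delta\ge2$, then $\mathrm{IP}(\Gamma)$ is **NP**-hard to approximate within any $\alpha<(1-1/\Delta)g$.*

For a hypergraph $H=(V,E)$, let $\tau(H)$ be the least size of a set of vertices meeting every edge.

**Fact 2** ([5, Theorem 4.1 and Section 1]). *For every $k\ge3$ and $\delta>0$, it is **NP**-hard to distinguish $k$-uniform hypergraphs with $\tau(H)\le(1/(k-1)+\delta)|V|$ from those with $\tau(H)\ge(1-\delta)|V|$. In particular, vertex cover in $k$-uniform hypergraphs is **NP**-hard to approximate within any constant less than $k-1$.*

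The first step places a copy of a gap instance at each vertex of $H$. A vertex of a cover can afford $k$ times the fractional solution, and this multiple is integral for suitable $k$. An algorithm, however, must pay the integer optimum at every vertex of the cover that it finds.

**Lemma 3.** *Fix a mixed program $I$ over $\Gamma$ and rationals $\eta\ge0$ and $\mu>1+\eta$. For infinitely many $k$, one can construct in polynomial time, from any $k$-uniform hypergraph $H$, a mixed program $I_H$ over $\Gamma$ with integer coefficients bounded independently of $H$, such that:*

*(i) $\mathrm{OPT}_\eta(I_H)\le k\mu\,\tau(H)\,\mathrm{LP}(I)$;*

*(ii) every solution of $I_H$ yields a vertex cover $W$ such that the solution costs at least $|W|\,\mathrm{OPT}(I)$.*

*Proof.* Let $(x^*,y^*)$ be a rational optimal solution of the relaxation of $I$. Choose $k$ such that $k\mu x^*$ is integral and $k(\mu-1-\eta)\ge1+\eta$.

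For each $v\in V$, take copies $x^v,y^v$ of the variables of $I$, with their costs. Add a real variable $w_v$ of cost zero, represented as a difference of two non-negative variables. The constraints are

$$Ax^v+By^v-w_vb\ge b\quad(v\in V),\qquad\qquad\sum_{v\in e}w_v\ge1\quad(e\in E).$$

The integer columns have the same types as in $I$.

In any solution, $W=\{v:w_v\ge0\}$ is a vertex cover, and $(x^v,y^v)$ is feasible for $I$ whenever $v\in W$. This proves (ii).

For (i), let $W$ be a minimum cover. For $v\in W$, put $(x^v,y^v)=k\mu(x^*,y^*)$ and $w_v=k\mu-1-\eta$. For $v\notin W$, put $(x^v,y^v)=0$ and $w_v=-1-\eta$. The left-hand side of each vertex constraint is then at least $(1+\eta)b\ge b+\eta\mathbf 1$. That of each edge constraint is at least $k\mu-k(1+\eta)\ge1+\eta$. □

Next we remove the continuous variables. Two observations about branching languages will be used.

First, *entries may be deleted from types*. Suppose that a column lacks one entry of a permitted type. Add three new rows with right-hand side 1, and put the missing entry in one of them. Also add three variables of cost zero, with columns $(1,1,-1)^T$, $(1,-1,1)^T$ and $(-1,1,1)^T$ on these rows. Giving the three variables a large common value satisfies the new rows. Hence neither the integer nor the fractional optimum changes.

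Second, a variable of cost zero may range over $\mathbb Z$ if its type and the negated type are both available. We simply write it as a difference of two variables.

The obstacle to copying a variable is that right-hand sides must be positive, so each copy loses at least one unit. We therefore amplify every row before anything is added to it. The losses incurred during amplification form a geometric series, and all later losses are negligible. Put $(\Delta,\kappa)=(2,3)$ in case (b) of Theorem 2, and $\kappa=\Delta/(\Delta-1)$ in case (c).

**Lemma 4.** *Let $\Gamma$ and $\kappa$ be as in case (b) or (c), and fix $\eta>\kappa-1$. Let $J$ be a mixed program over $\Gamma$ with $B$ integral, and put $M=\sum_{j,i}|B_{ji}|$. In time polynomial in $M$ and the size of $J$, one can construct an instance $J'$ of $\mathrm{IP}(\Gamma)$ with $\mathrm{OPT}(J')\le\mathrm{OPT}_\eta(J)$, every solution of which yields a solution of $J$ of the same cost.*

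*Proof.* Let $S=\Delta^t$, where $t\ge1$ is least such that

$$S(\eta+1-\kappa)\ge M^2+M+3. \tag{1}$$

We retain the variables $x$ and their costs. The auxiliary variables $T$, $T'$ and $Y^\pm$ below range over $\mathbb Z$ and have cost zero.

For each row $j$, define linear forms $R_{j,0},\dots,R_{j,t}$, beginning with $R_{j,0}=a_jx$. In case (b), for $0\le l<t$, impose

$$R_{j,l}-T_{j,l}\ge1,\qquad T_{j,l}-T'_{j,l}\ge1,$$

and let $R_{j,l+1}$ be the form $T_{j,l}+T'_{j,l}$. In case (c), impose only the first inequality, and let $R_{j,l+1}=\Delta T_{j,l}$. Either way, $R_{j,l+1}-\kappa\le\Delta(R_{j,l}-\kappa)$. Thus

$$R_{j,t}\le S(a_jx-\kappa)+\kappa, \tag{2}$$

with equality when the imposed inequalities are tight.

Replace each continuous variable $y_i$ by a variable $Y_i\in\mathbb N$ of cost $f_i/S$. Write $Y^-_{i,0}=Y^+_{i,0}=Y_i$, and create lower and upper copies by imposing

$$Y^-_{i,l-1}-Y^-_{i,l}\ge1,\qquad Y^+_{i,l}-Y^+_{i,l-1}\ge1\qquad(1\le l\le M).$$

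Build a form $F_j$ for each row $j$ as follows. If $B_{ji}>0$, add $B_{ji}$ lower copies of $Y_i$. If $B_{ji}<0$, subtract $|B_{ji}|$ upper copies. Use only copies with $l\ge1$, and use each at most once over all rows. Then $F_j\le B_jY$, where $B_j$ is row $j$ of $B$. When the copying inequalities are tight, we also have $F_j\ge B_jY-M^2$. Finally, impose

$$R_{j,t}+F_j\ge S(b_j-1)+3. \tag{3}$$

All right-hand sides are positive integers. The variables $x$ occur only in the rows containing the forms $R_{j,0}$, so they keep their types. Every other variable has a type obtained by deleting zero or more entries from $\pm\langle1,1,-1\rangle$ or, in case (c), from $\pm\langle\Delta,-1\rangle$. The two observations above therefore give an instance $J'$ of $\mathrm{IP}(\Gamma)$.

In a solution of $J'$, inequalities (2) and (3), together with $1<\kappa\le3$, imply

$$a_jx+B_jY/S\ge b_j-1+\kappa\ge b_j.$$

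Hence $(x,Y/S)$ solves $J$ at the same cost.

Conversely, suppose that $Ax+By\ge b+\eta\mathbf 1$. Put $Y_i=\lfloor Sy_i\rfloor$, which does not increase the cost, and make all amplifying and copying inequalities tight. The left-hand side of (3) is then at least $S(b_j+\eta-\kappa)-M^2-M$. By (1), inequality (3) holds. □

*Proof (Theorem 2).* Put $\kappa=1$ in case (a). In all three cases we are given $\alpha<g/\kappa$. Choose a mixed program $I$ and a rational $\mu>\kappa$ such that

$$\gamma=\alpha\mu\,\mathrm{LP}(I)/\mathrm{OPT}(I)<1.$$

Choose a rational $\eta$ with $\kappa-1<\eta<\mu-1$. Take $k$ as in Lemma 3, so large that $\gamma k<k-1$.

Given a $k$-uniform $H$, construct $I_H$. In cases (b) and (c), also apply Lemma 4; the number $M$ is polynomial in the size of $H$. An $\alpha$-approximate solution of the resulting program costs at most $\alpha k\mu\,\tau(H)\,\mathrm{LP}(I)$. It therefore yields a vertex cover of size at most $\gamma k\,\tau(H)$, and Fact 2 applies. □

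It remains to exhibit a large integrality gap using any one prescribed type. For non-negative types we use the standard set cover example over $\mathbb F_2$ [18, Chapter 13]. For types with both signs we use a volume argument related to the determinant bound of [14]. That argument must exclude all integer vectors, at all small scales, with only one-sided inequalities.

**Lemma 5.** *If $\Gamma$ is branching, then $g(\Gamma)\ge\nu(\Gamma)/13$.*

*Proof.* Let $h\in\Gamma$ attain $\nu(\Gamma)$. Recall that we may delete entries from $h$.

Suppose first that $h$ has entries $h_1\ge h_2\ge\dots>0$, and that $\nu(h)=h_l\log_2(l+1)$. Put $q=\lfloor\log_2l\rfloor+1$. Index both rows and columns by the non-zero vectors of $\mathbb F_2^q$. In column $s$, place the $2^{q-1}\le l$ largest entries of $h$ in the rows that have inner product 1 with $s$. Let all costs and right-hand sides be 1.

Giving every variable the value $2^{1-q}/h_l$ is feasible and costs less than $2/h_l$. The support of an integer solution must span $\mathbb F_2^q$, so its cost is at least $q\ge\log_2(l+1)$. The gap is at least $\nu(h)/2$.

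Now suppose that $h$ has both signs. Put $\lambda=\|h\|_2/13$. We may assume that $\lambda>1$, since $g(\Gamma)\ge1$. Choose $\varepsilon\in\{-1,1\}$ such that the entries of sign $\varepsilon$ have Euclidean norm $s\ge\|h\|_2/\sqrt2$. Let $h'$ list their absolute values, let $p=\|h'\|_1$, and let $-\varepsilon\gamma$, with $\gamma\ge1$, be an entry of the other sign. In what follows $h$ is fixed and $n\to\infty$.

Pad $h'$ with zeros to length $n$. Let $G$ be an $n\times n$ matrix whose columns are independent, uniformly random permutations of this vector. The second-moment matrix $\Sigma$ of a column is invariant under coordinate permutations and has trace $s^2$. Its eigenvalue on $\mathbf 1$ is $p^2/n$, and its other eigenvalues all equal $(s^2-p^2/n)/(n-1)$. Expanding the determinant and using independence gives

$$\mathbb E(\det G)^2=n!\det\Sigma.$$

By Stirling's formula, we can fix $G$ with $|\det G|^{1/n}\ge(1-o(1))\,s/\sqrt{\mathrm e}$. Define

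$$A=\varepsilon\begin{pmatrix}G\\-\gamma\mathbf 1^T\end{pmatrix},\qquad D=\{v\in\mathbb R^n:Av\ge-\lambda\mathbf 1\}.$$

The type of each column of $A$ is obtained from $h$ by deleting entries.

Every column of $G$ sums to $p$. The map $v\mapsto\varepsilon Gv+\lambda\mathbf 1$ therefore sends $D$ onto the simplex $\{w\ge0:\mathbf 1^Tw\le\lambda(n+p/\gamma)\}$. So $D$ is compact, and for large $n$,

$$\operatorname{vol}(D)^{1/n}=\frac{\lambda(n+p/\gamma)}{(n!\,|\det G|)^{1/n}}\le(1+o(1))\frac{\sqrt2\,\mathrm e^{3/2}}{13}<0.49.$$

Choose a set $Q\subseteq[1,\lambda]$ of $O(n)$ points such that every point of $[1,\lambda]$ is within $1/(n\|h\|_2)$ of $Q$. Let $\xi$ be uniform in $[0,1]^n$. The set $\mathbb Z^n-D$ is periodic, with density at most $\operatorname{vol}(D)$. Hence, for each $u'\in Q$,

$$\Pr[u'\xi\in\mathbb Z^n-D]\le(\lceil u'\rceil/u')^n\operatorname{vol}(D)\le0.98^n.$$

For large $n$, these events together form a closed set of measure less than 1. Fix a rational $\xi\in[0,1]^n$ outside this set, and consider the mixed program

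$$\text{Minimise } u\quad\text{subject to}\quad Ax+u(\mathbf 1-A\xi)\ge\mathbf 1,\quad u\ge1,\quad x\in\mathbb N^n.$$

Its relaxation has value 1, attained at $x=\xi$ and $u=1$.

Suppose that it has a solution with $u\le\lambda$, and let $u'\in Q$ be nearest to $u$. We have $A(x-u\xi)\ge(1-u)\mathbf 1$ and $\|A\xi\|_\infty\le n\|h\|_2$. It follows that

$$A(x-u'\xi)\ge-u\mathbf 1\ge-\lambda\mathbf 1.$$

Thus $u'\xi\in\mathbb Z^n-D$, contrary to the choice of $\xi$. The gap is at least $\lambda$. □

*Proof (Theorem 1(b)).* Combine Lemma 5 with Theorem 2(b). □

**Corollary 1.** *Let $d\ge3$ and $M\ge1$, and assume that **P** ≠ **NP**. For matrices with at most $d$ non-zero entries per column, each of absolute value at most $M$, the best approximation ratio for (IP) is $\Theta(M\sqrt d)$.*

*Proof.* The language is branching. It contains a type with $d$ entries $\pm M$ of both signs, and every type in it has $\nu=O(M\sqrt d)$. □

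## 3 Bounded column sums

Let $\mathrm{IP}_{P,N}$ consist of the instances in which the positive entries of each column sum to at most $P$, and the negative entries sum to at least $-N$. The case $N=0$ is the covering problem, with ratio $O(\log P)$. We prove the following for $N\ge1$.

**Theorem 3.** *Let $P\ge2$ and $N\ge1$ be integers.*

*(a) $\mathrm{IP}_{P,N}$ can be approximated within $\max\{P,N\}$.*

*(b) If $N\ge2$, then $\mathrm{IP}_{P,N}$ is **NP**-hard to approximate within any $\alpha<\max\{N,(1-1/N)P\}$. In particular, (a) is optimal whenever $N\ge P$, unless **P** = **NP**.*

*(c) If $P\ge420$, then $\mathrm{IP}_{P,1}$ is **NP**-hard to approximate within $P/420$.*

For (a), we apply the rounding theorem of Karp et al. [11] to a scaled solution. We include the argument in order to keep track of the cost.

*Proof (Theorem 3(a)).* Put $d=\max\{P,N\}$ and $y=dx$, where $x$ is an optimal fractional solution. Start with $z=y$. Integral coordinates will stay fixed, and the others will stay between their two neighbouring integers.

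Let $F$ index the currently non-integral coordinates, with fractional parts $\phi_i$. The most that row $j$ can still lose is

$$\ell_j=\sum_{i\in F:\,a_{ji}>0}a_{ji}\phi_i+\sum_{i\in F:\,a_{ji}<0}|a_{ji}|(1-\phi_i).$$

Call row $j$ *live* if $\ell_j\ge d$ has held at every stage so far. We maintain $a_jz=a_jy$ for all live rows.

Suppose that $F\neq\emptyset$. Each column contributes at most $d$ to $\sum_j\ell_j$, so there are at most $|F|$ live rows. If there are exactly $|F|$, then each column in $F$ contributes exactly $d$ to the live rows. Since $0<\phi_i<1$, its positive entries in these rows sum to $d$ and its negative entries to $-d$. The live rows, restricted to $F$, then sum to zero.

In either case, the live rows restricted to $F$ have rank less than $|F|$. Move $z$ along a non-zero vector in their kernel, in a direction that does not increase the cost, until another coordinate becomes integral.

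After at most $n$ steps, $z$ is integral and $c^Tz\le d\,c^Tx$. Every row loses less than $d$ after it ceases to be live. Hence $a_jz>d(b_j-1)\ge b_j-1$, and integrality gives $a_jz\ge b_j$. □

### 3.1 Lower bounds

Theorem 2 loses a factor $1-1/\Delta$. To obtain the exact value $N$, we let the amplification itself create the gap.

*Proof (Theorem 3(b)).* If $P>N$, then the language of $\mathrm{IP}_{P,N}$ satisfies the hypotheses of Theorem 2(c) with $\Delta=N$. The single inequality $Px\ge1$ has integrality gap $P$, which gives the bound $(1-1/N)P$. If $P\le N$, this bound is smaller than $N$. It remains to prove the bound $N$.

Let $H$ be $k$-uniform with $n$ vertices. By Fact 2, it is **NP**-hard to distinguish $\tau(H)\le2n/k$ from $\tau(H)\ge(1-1/k)n$. Let $S=N^t$ be the least power of $N$ with $S\ge k|E|$.

For each edge $e$ and each $v\in e$, introduce variables $x_{e,v,0},\dots,x_{e,v,t}$ and impose

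$$\sum_{v\in e}x_{e,v,0}\ge1,\qquad x_{e,v,l}-Nx_{e,v,l-1}\ge1\quad(1\le l\le t).$$

For each vertex $v$, list its edges as $e_1,\dots,e_{r(v)}$. Introduce variables $y_{v,0},\dots,y_{v,r(v)}$ and impose

$$y_{v,i}-y_{v,i-1}\ge1,\qquad y_{v,i}-x_{e_i,v,t}\ge1\qquad(1\le i\le r(v)).$$

The objective is $\sum_vy_{v,r(v)}$. Every column has type $\langle1,-N\rangle$ or a type contained in $\langle1,1,-1\rangle$.

Put $\beta=1/(N-1)\le1$. The inequalities give

$$x_{e,v,t}+\beta\ge S(x_{e,v,0}+\beta),$$

and equality can be attained. In any solution, the vertices $v$ with some $x_{e,v,0}\ge1$ form a cover. Each of them contributes at least $S(1+\beta)$ to the objective. Hence $\mathrm{OPT}\ge S(1+\beta)\tau(H)$.

Conversely, take a minimum cover $W$. Let $x_{e,v,0}$ be 1 for $v\in W$ and 0 otherwise, and give all other variables their least possible values. This shows that

$$\mathrm{OPT}\le S\tau(H)+Sn\beta+n|E|.$$

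In the two cases for $H$, the optimum is thus at most $Sn(\beta+3/k)$ or at least $Sn(1+\beta)(1-1/k)$. As $k\to\infty$, the ratio tends to $(1+\beta)/\beta=N$. □

**Corollary 2.** *For $d\ge3$, instances of (IP) with all absolute column sums at most $d$ can be approximated within $d$, and are **NP**-hard to approximate within any $\alpha<d-1$.*

*Proof.* The upper bound follows from Theorem 3(a). With $N=d-1$, the construction just given has absolute column sums at most $d$. □

When $N=1$, the language is not branching, and the simulation in Lemma 4 is unavailable. Instead we build a module that passes on its input in full when $H$ has a small cover, and loses half of it otherwise. We then compose modules.

*Proof (Theorem 3(c)).* Put $k=\lfloor P/32\rfloor$, so that $k/12\ge P/420$. Let $H$ be $k$-uniform, with $n$ vertices and maximum degree $r$. By Fact 2, it is **NP**-hard to distinguish the following cases:

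1. $H$ has a cover of size at most $2n/k$.
2. Every set of at least $n/4$ vertices contains an edge.

Taking disjoint copies of $H$ preserves both cases and the value of $r$. We may therefore assume that $U=n/k$ is an integer with $U\ge P(r+1)$. Choose $S=2^t$ with $U\le SP<2U$. Then $S\ge r+1$.

A *module* has an input variable $X$ and an output variable $X_e$ for each edge $e$. For each vertex $v$, it has internal variables $s_v$, $q_v$ and $w_{v,0},\dots,w_{v,t+r}$. Assign distinct indices $l(v,e)\in\{t+1,\dots,t+r\}$ to the edges $e$ containing $v$. The constraints are

$$\begin{aligned}
&3X-\textstyle\sum_vs_v\ge1,\qquad 4kX-\sum_vq_v\ge1,\\
&Ps_v+q_v-w_{v,0}\ge1,\\
&2w_{v,l-1}-w_{v,l}\ge1&&(1\le l\le t),\\
&w_{v,l-1}-w_{v,l}\ge1&&(t<l\le t+r),\\
&\textstyle\sum_{v\in e}w_{v,l(v,e)}-X_e\ge1&&(e\in E).
\end{aligned}$$

In case 1, the module has a solution with $X=U$ and $X_e=U$ for all $e$. Let $s_v$ indicate membership in the cover, put $q_v=3$, and make the inequalities defining the $w_{v,l}$ tight. The first two constraints hold because $\sum_vs_v\le2U$ and $\sum_vq_v=3kU$. Moreover, $w_{v,t}=S(Ps_v+1)+1$, so $w_{v,l}\ge SPs_v+2$ for all $l>t$. The sum for each edge therefore exceeds $SP\ge U$.

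In case 2, we claim that every solution with $X\le n/12$ has an output with $X_e\le X/2$. The first constraint forces $X\ge1$, and shows that fewer than $n/4$ vertices have $s_v>0$. By the second, fewer than $n/2$ vertices have $q_v>8X/U$. The remaining vertices contain an edge $e$. For $v\in e$,

$$w_{v,l(v,e)}\le Sq_v\le8SX/U<16X/P.$$

Hence $X_e<16kX/P\le X/2$, as claimed.

Now arrange modules in a tree with $L=\lceil\log_2k\rceil$ levels. Each output of a module above the last level is the input of its own module on the next level. Require every output on the last level to be at least $U$, and minimise the input of the root.

For fixed $P$, this program has polynomial size. It is always feasible, since sufficiently large values can be assigned from the leaves upwards. Each column has at most one negative entry, equal to $-1$. Its positive entries sum to at most $\max\{P,4k+3\}=P$.

In case 1, the optimum is at most $U$. In case 2, a root input of at most $n/12$ would lead, by the claim, to a final output of at most $2^{-L}n/12<U$. So the optimum exceeds $n/12=(k/12)U$. □

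## 4 Discussion and Future Work

For branching languages, the linear relaxation is optimal up to an absolute constant factor unless **P** = **NP**. Theorem 2(c) says more when the columns are restricted by a large norm bound. Consider all types of $\ell_p$-norm at most an integer $r\ge3$, where $1\le p<\infty$, and take $\Delta=r-1$. Then no polynomial-time algorithm beats the integrality gap by more than a factor $1+1/(r-2)$. This conclusion does not require the gap to be known. Determining its leading constant for $p=2$ is a one-sided relative of determining the Komlós constant.

We have not determined the exact ratio in Corollary 2. The integrality gap there is $d$, as the inequality $dx\ge1$ shows, so a better algorithm would need more than the natural relaxation. The exact ratio for $\mathrm{IP}_{P,N}$ with $P>N\ge1$ is also open, although Theorem 3 shows that it is linear in $P$.

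Finally, Theorem 1(b) does not cover languages that are not branching. These include the languages of network flows and of covering problems, and the proof of Theorem 3(c) shows that others among them are hard for a different reason. A natural next case is that of $\{0,\pm1\}$-matrices with at most $d$ non-zero entries per column, at most one of them negative. Its ratio is $\Omega(\log d)$ by [17] and $O(\sqrt d)$ by Theorem 1(a).
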